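\documentclass[11pt,leqno]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=3cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\tr}{tr}

\title{Leave-One-Out Analysis for Uniform Column Sampling\\ in Far-Field Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the error made by projecting a matrix onto a uniformly random
subset of its columns. To justify a compression scheme for kernel summation,
March and Biros bounded this error in the spectral norm, with a sample size
governed by the coherence of the matrix. Their proof, like the shorter one
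available from work of Gittens, rests on three imported results: a
deterministic projection bound, the matrix Chernoff inequality, and a
comparison between sampling with and without replacement.

We give a short proof that imports none of them. We remove the last sampled
column and show that doing so increases a certain quadratic form by at most a
fixed factor. The resulting scalar differential inequality gives the theorem,
with slightly better constants. The only tools are the spectral theorem,
one-variable calculus, and the scalar inequalities of Jensen and Markov.
\end{abstract}

\section{Introduction}

Given a matrix $A \in \reals^{n \times m}$ and a set $S$ of $s$ column
indices, let $\Pi$ be the orthogonal projector onto the span of the selected
columns. We wish to bound the \emph{reconstruction error}
\begin{equation}\label{e:error}
\|(I - \Pi) A\|,
\end{equation}
where $\|\cdot\|$ denotes the spectral norm of a matrix and the Euclidean norm
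of a vector.

This quantity arises in fast kernel summation. There, $A^T$ holds the
interactions between $n$ sources and $m$ distant targets. Reading all of $A$
costs as much as the summation itself, so $S$ has to be chosen without doing
so. The main theorem of March and Biros \cite[section 3]{MB} covers the uniform
choice. If $A$ has coherence $\gamma$ at rank $r$, then on the order of
$m \gamma \log (2r/\delta)$ samples bring \eqref{e:error} within a factor
$O(\sqrt{m/s})$ of the best rank $r$ error, except with probability $\delta$.

\subsection{Contributions}

We give a simpler proof of this theorem, which is stated in full as
Corollary~\ref{cor_mb}.
\begin{itemize}
\item We replace the matrix Chernoff inequality, and the trace theorem of Lieb
or of Golden and Thompson behind it, by an estimate for a rank-one update whose
proof is one displayed line (Lemma~\ref{lem_update}).

\item We work with sampling without replacement from the start. No second
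sample is constructed, whether independent or exchangeable, and no variance is
computed.

\item We lose nothing in the constants. The argument recovers the exact
lower-tail bound that the matrix Chernoff inequality supplies for this problem.
\end{itemize}

\subsection{Limitations}

The contribution is the proof. The constants in Theorem~\ref{thm_main} improve
on those in \cite{MB}, but they are essentially those of Gittens
\cite{Gittens}. We do not revisit the experiments in \cite{MB}, or the further
error from the interpolative decomposition that is computed after sampling.

\subsection{Related work}

We draw on two subjects, column selection and concentration of measure.

\subsubsection{Column selection}

\textbf{Uniform sampling.}
The closest earlier work is \cite{Gittens}. The Nystr\"om residual of $A^T A$
on the indices $S$ is $A^T (I - \Pi) A$, so Theorem~2 of that paper gives our
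Theorem~\ref{thm_main} with an extra $1$ added under the square root. This is
the shortest earlier route to the theorem of March and Biros that we know. It
needs only one Chernoff tail, where \cite{MB} uses two.

\textbf{Deterministic bounds.}
Both papers use the projection bound of \cite{BMD,HMT}. Sorensen and Embree
\cite[Lemma 4.2]{SE} prove a bound for $s = r$ by means of oblique projectors.
Our Lemma~\ref{lem_projection} is their bound for general $s$, proved here by
Pythagoras' theorem, and we claim no novelty for it.

\subsubsection{Concentration of measure}

\textbf{Trace exponentials.}
Applying Markov's inequality to the trace of a matrix exponential is the idea
of Ahlswede and Winter \cite{AW}, and we use it as well. They and Oliveira
\cite{Oliveira} estimate the trace with the Golden--Thompson inequality, while
Tropp \cite{TroppUser} uses Lieb's concavity theorem. The version without
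replacement \cite[Theorem 2.2]{TroppSRHT} also needs Hoeffding's comparison
argument, which Gross and Nesme \cite{GN} carried over to matrices. See
\cite{CB,Ercan} for recent extensions to other kinds of dependence.

\textbf{Differential inequalities.}
Mackey \emph{et al.}~\cite{MJCFT}, following Chatterjee \cite{Chatterjee},
avoid both trace theorems by bounding the derivative of the expected trace
exponential with an exchangeable pair. We borrow from them the idea of
bounding this derivative. A related elementary argument \cite{TroppElem}
bounds the expected norm of an independent sum, with larger constants.

\textbf{Leaving one out.}
In the scalar case, our differential inequality is the one obtained from a
bounded size-bias coupling \cite{AB,GG}. Removing one rank-one term is also a
standard device for resolvents of sample covariance matrices \cite{BS}. We have
not found an earlier proof of the matrix tail bound along these lines.

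\begin{table}[t]
\centering
\caption{Principal symbols.}
\smallskip
\begin{tabular}{|c|l|}
\hline
$r$, $\sigma_{r+1}$ & target rank, and the next singular value of $A$ \\
$V_r$, $v_j^T$ & the $r$ leading right singular vectors of $A$, and row $j$ of $V_r$ \\
$\gamma$ & coherence (Definition~\ref{def_coherence}) \\ \hline
$S$, $s$ & set of sampled indices, and its size \\
$Y$ & Gram matrix of the sample (Equation~\ref{e:gram}) \\
$v$, $Z$ & the last vector drawn, and $Y - v v^T$ \\ \hline
\end{tabular}
\end{table}

\subsection{Organization}

Section~\ref{sec_overview} compares the available arguments with ours.
Section~\ref{sec_theory} states the results, and
section~\ref{sec_conclusion} concludes. The complete proof is in the appendix
(section~\ref{sec_appendix}).

\section{Overview of sampling arguments}\label{sec_overview}

Let $1 \le r \le n < m$. Fix a singular value decomposition of $A$, with
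singular values $\sigma_1 \ge \dots \ge \sigma_n$, and set $\sigma_{n+1} = 0$.
Let $V_r \in \reals^{m \times r}$ hold the first $r$ right singular vectors,
and call its rows $v_1^T, \dots, v_m^T$. Then $\sum_{j=1}^m v_j v_j^T = I$, so
the eigenvalues of
\begin{equation}\label{e:gram}
Y = \sum_{j \in S} v_j v_j^T
\end{equation}
lie in $[0,1]$. Each of the arguments below controls \eqref{e:error} by showing
that $\lmin(Y)$ is rarely much smaller than $s/m$. Each does so by bounding
$\expect \tr e^{-\theta Y}$.

\subsection{Types of arguments}

The scalar Chernoff argument factors the expected exponential of a sum into a
product. Here this fails for two reasons: the terms of $Y$ are dependent, and
they do not commute.

\textbf{Restoring the product.}
The proofs in \cite{Gittens,MB} address each obstacle with a separate theorem.
A coupling, together with convexity of the trace exponential, replaces the
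sample by an independent one. Lieb's theorem then separates the terms. The
Golden--Thompson inequality would also serve for this second step.

\textbf{Exchangeable pairs.}
One could instead apply \cite[Theorem 4.1]{MJCFT}, after building a second
sample by swapping an index in $S$ with one outside it. One must check that
this gives a Stein pair and bound its conditional variance in the semidefinite
order. The theorem itself rests on a symmetrization identity and a mean value
trace inequality, which is derived from the generalized Klein inequality.

\subsection{Our approach}

We write the trace and its derivative as sums of the same numbers:
\[
\tr e^{-\theta Y} = \sum_{j=1}^m v_j^T e^{-\theta Y} v_j,
\qquad
-\frac{d}{d\theta} \tr e^{-\theta Y} = \sum_{j \in S} v_j^T e^{-\theta Y} v_j .
\]
It suffices to show that, in expectation, the sampled terms make up nearly a
fraction $s/m$ of the total. The difficulty is that selecting $j$ changes $Y$,
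and so lowers the $j$th term. But this change has rank one, and we show that it
costs at most a factor $e^{\theta \|v_j\|^2}$.

\section{Theoretical results}\label{sec_theory}

If $A$ has a single nonzero column, then a small uniform sample will usually
miss it. The sample size must therefore depend on how much weight one column
can carry.

\begin{definition}\label{def_coherence}
\textbf{Coherence.} The coherence of $A$ at rank $r$ is
$\gamma = \max_j \|v_j\|^2$.
\end{definition}

This is the normalization used in \cite{MB}. It satisfies
$r/m \le \gamma \le 1$.

\begin{theorem}\label{thm_main}
Let $A \in \reals^{n \times m}$ with $1 \le r \le n < m$, and let
$\epsilon, \delta \in (0,1)$. Draw $s \le m$ columns uniformly without
replacement, and let $\Pi$ be the orthogonal projector onto their span. If
\begin{equation}\label{e:samples}
s \ge 2 \epsilon^{-2}\, m \gamma \log(r/\delta),
\end{equation}
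then with probability at least $1 - \delta$,
\begin{equation}\label{e:bound}
\|(I - \Pi) A\| \le \sqrt{\frac{m}{(1-\epsilon)s}}\; \sigma_{r+1}.
\end{equation}
\end{theorem}

In outline, we first show that the squared error is at most
$\sigma_{r+1}^2 / \lmin(Y)$. Leaving out the last draw then shows that
$F(\theta) = \expect \tr e^{-\theta Y}$ satisfies
$F' \le -(s/m)\, e^{-\theta\gamma} F$. We integrate this and apply Markov's
inequality. The details are in the appendix.

The theorem of March and Biros follows for its whole range of parameters.

\begin{corollary}[March and Biros \cite{MB}]\label{cor_mb}
In the setting of Theorem~\ref{thm_main}, suppose in place of
\eqref{e:samples} that
\begin{equation}\label{e:mb_samples}
s \ge m \gamma \log\left(\frac{2r}{\delta}\right)
\left[ \log\left( \frac{(1+\epsilon)^{1+\epsilon}}{e^\epsilon} \right) \right]^{-1}.
\end{equation}
Then with probability at least $1 - \delta$,
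\begin{equation}\label{e:mb_bound}
\|(I - \Pi) A\| \le
\sqrt{1 + \frac{m}{s} (1+\epsilon)(1-\epsilon)^{-2}}\; \sigma_{r+1}.
\end{equation}
\end{corollary}

\begin{proof}
The quantity in square brackets equals $\int_0^\epsilon \log(1+x)\,dx$, which
is positive and at most $\epsilon^2/2$. Hence \eqref{e:mb_samples} implies
\eqref{e:samples}. Since
$(1-\epsilon)^{-1} \le (1+\epsilon)(1-\epsilon)^{-2}$, the bound
\eqref{e:bound} implies \eqref{e:mb_bound}.
\end{proof}

For example, with $\epsilon = 1/2$, any $s \ge 8 m \gamma \log(r/\delta)$ gives
a squared error of at most $(2m/s)\,\sigma_{r+1}^2$. The corresponding
statement in \cite{MB} takes $s \ge 10 m \gamma \log(2r/\delta)$ and gives
$(1 + 6m/s)\,\sigma_{r+1}^2$.

\section{Conclusion}\label{sec_conclusion}

The uniform sampling guarantee for far-field compression can be proved without
any general theory of matrix concentration. Two features of the problem take
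its place. Each column contributes a rank-one term, so the effect of one draw
on the matrix exponential reduces to a product of scalars. These terms sum to
the identity, so the conditional mean of the next term is an explicit function
of the current Gram matrix, even without replacement.

\section{Appendix}\label{sec_appendix}

We use Jensen's inequality in the following form. If $M$ is symmetric, $u$ is a
unit vector, and $f$ is convex on an interval containing the eigenvalues of
$M$, then
\begin{equation}\label{e:jensen}
f(u^T M u) \le u^T f(M) u,
\end{equation}
with the reverse inequality for concave $f$. This is the scalar inequality,
with weights given by the squared coordinates of $u$ in an orthonormal
eigenbasis of $M$.

\subsection{Two deterministic lemmas}

The first lemma relates the error to $Y$.

\begin{lemma}\label{lem_projection}
For every set $S$, we have
$\lmin(Y)\, \|(I - \Pi) A\|^2 \le \sigma_{r+1}^2$.
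\end{lemma}

\begin{proof}
We may assume that $(I - \Pi) A \ne 0$. Let $u$ be a leading unit left singular
vector of this matrix, and let $w = A^T u$. Since $\Pi u = 0$, we have
$\|w\| = \|(I - \Pi) A\|$ and $w_j = 0$ for $j \in S$. Thus $V_r^T w = W^T w$,
where $W$ is $V_r$ with the rows in $S$ set to zero. As $W^T W = I - Y$,
Pythagoras' theorem gives
\[
\|w\|^2 = \|W^T w\|^2 + \|(I - V_r V_r^T) A^T u\|^2
\le (1 - \lmin(Y))\, \|w\|^2 + \sigma_{r+1}^2 . \qedhere
\]
\end{proof}

The second lemma bounds the effect of a single draw.

\begin{lemma}\label{lem_update}
Let $H$ be symmetric, and let $M = H + \theta v v^T$ for a vector $v$ and some
$\theta \ge 0$. Then
\[
v^T e^{M} v \le e^{\theta \|v\|^2}\, v^T e^{H} v .
\]
\end{lemma}

\begin{proof}
The case $v = 0$ is trivial, so we may absorb $\|v\|^2$ into $\theta$ and take
$\|v\| = 1$. Let $a = v^T e^H v > 0$ and $b = v^T e^M v$. There is nothing to
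prove unless $b > a$. By the product rule, the derivative of
$e^{(1-t)H} e^{tM}$ in $t$ is $\theta\, e^{(1-t)H} v v^T e^{tM}$. Therefore
\[
b - a
= \theta \int_0^1 \big(v^T e^{(1-t)H} v\big) \big(v^T e^{tM} v\big)\, dt
\le \theta \int_0^1 a^{1-t}\, b^{t}\, dt
= \theta\, \frac{b - a}{\log(b/a)},
\]
where we applied \eqref{e:jensen} to $e^H$ and $e^M$ with the concave functions
$x^{1-t}$ and $x^t$. Hence $\log(b/a) \le \theta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_main}}

\begin{proof}
Draw the indices one at a time. Let $v$ be the vector $v_j$ of the last index
drawn, and let $Z = Y - v v^T$ be the sum over the first $s - 1$ draws. For
$\theta \ge 0$, define
\[
F(\theta) = \expect \tr e^{-\theta Y},
\qquad
G(\theta) = \expect\, v^T e^{-\theta Y} v \ge 0 .
\]
All expectations are finite sums. We bound $F$ by splitting the identity matrix
as $Z + (I - Z)$.

\textbf{The earlier draws.}
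Given $S$, the last index is uniform in $S$, so $v v^T$ has conditional mean
$Y/s$. Hence
\begin{equation}\label{e:inside}
-F' = \expect \tr\big(Y e^{-\theta Y}\big) = s\, G
\qquad \text{and} \qquad
\expect \tr\big(Z e^{-\theta Y}\big) = (s-1)\, G .
\end{equation}

\textbf{The remaining columns.}
Let $u$ be a unit eigenvector of $Y$ with eigenvalue $y$, and let
$z = u^T Z u$, so that $0 \le z \le y \le 1$. The function
$(1-x) e^{-\theta x}$ is convex on $[0,1]$, which contains the eigenvalues of
$Z$. By \eqref{e:jensen},
\begin{equation}\label{e:basis}
u^T (I - Z) e^{-\theta Y} u = (1-z) e^{-\theta y}
\le (1-z) e^{-\theta z}
\le u^T (I - Z) e^{-\theta Z} u .
\end{equation}
Summing over an orthonormal eigenbasis of $Y$ gives the first line of
\begin{equation}\label{e:outside}
\begin{aligned}
\expect \tr\big((I - Z) e^{-\theta Y}\big)
&\le \expect \tr\big((I - Z) e^{-\theta Z}\big) \\
&= (m-s+1)\, \expect\, v^T e^{-\theta Z} v \\
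&\le (m-s+1)\, e^{\theta \gamma}\, G .
\end{aligned}
\end{equation}
For the second line, condition on the first $s-1$ draws. The last index is then
uniform among the other $m-s+1$ indices, whose matrices $v_j v_j^T$ sum to
$I - Z$. The third line is Lemma~\ref{lem_update} with $H = -\theta Y$ and
$M = -\theta Z$.

\textbf{Integration.}
Adding the second identity in \eqref{e:inside} to \eqref{e:outside}, we obtain
\[
F \le m\, e^{\theta\gamma}\, G = -\frac{m}{s}\, e^{\theta\gamma} F',
\qquad \text{that is,} \qquad
(\log F)' \le -\frac{s}{m}\, e^{-\theta\gamma}.
\]
Let $\mu = s/(m\gamma)$. Since $F(0) = r$, it follows that
$F(t/\gamma) \le r \exp(-\mu(1 - e^{-t}))$ for all $t \ge 0$. Now
$\tr e^{-\theta Y} \ge e^{-\theta \lmin(Y)}$, so Markov's inequality with
$\theta = t/\gamma$ gives
\begin{equation}\label{e:tail}
\prob\Big\{ \lmin(Y) \le (1-\epsilon) \frac{s}{m} \Big\}
\le r \exp\Big( \mu \big[ (1-\epsilon) t - 1 + e^{-t} \big] \Big).
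\end{equation}
Take $t = \epsilon$. Because $e^{-\epsilon} \le 1 - \epsilon + \epsilon^2/2$,
the right side is at most $r e^{-\mu \epsilon^2/2}$, which is at most $\delta$
by \eqref{e:samples}. Outside this event, Lemma~\ref{lem_projection} gives
\eqref{e:bound}.
\end{proof}

\textbf{Remarks.}
The choice $t = -\log(1-\epsilon)$ in \eqref{e:tail} gives the bound
$r\,[e^{-\epsilon}/(1-\epsilon)^{1-\epsilon}]^{\mu}$. This is exactly the lower
tail that \cite[Theorem 2.2]{TroppSRHT} provides for $Y$.

Two steps above are classical devices. The first equality in the proof of
Lemma~\ref{lem_update} is Duhamel's formula, and summing Jensen's inequality
over a basis, as in \eqref{e:basis}, is the usual proof of Peierls' inequality.
Integrating Lemma~\ref{lem_update} in $\theta$ gives the Golden--Thompson
inequality for a positive rank-one perturbation, so the lemma may well have
been noticed before.

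\end{document}
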